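\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Recovering a plane convex body in a known bounded region from ten circular transforms.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K$ be a convex body in the plane. Its circular Radon transform at a point $p$ records how much of each circle centered at $p$ lies in $K$. We ask which sets of centers determine $K$. For every bounded region we find ten centers that distinguish each convex body in the region from all other convex bodies. The restriction to a region is necessary: a set of centers determines all convex bodies in the plane if and only if it is not contained in the union of a finite set and a Coxeter system of lines. For bodies in a bounded region with a given positive lower bound on the curvature, four suitable centers suffice and three never do.
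\end{abstract}

\section{Introduction}

A \emph{convex body} is a compact convex set $K\subset\mathbb{R}^2$ with nonempty interior. Its \emph{circular transform} at the center $p$ is the function
\[
R_K(p,\rho):=\int_0^{2\pi}I_K\bigl(p+\rho(\cos\theta,\sin\theta)\bigr)\,d\theta,\qquad\rho>0,
\]
where $I_K$ is the indicator of $K$. We write $K\sim_SL$ if $R_K(p,\cdot)=R_L(p,\cdot)$ almost everywhere for each $p\in S$. The set $S$ \emph{determines} a class of bodies if, within that class, $K\sim_SL$ implies $K=L$.

These data can also be expressed through a Gaussian vector $Z\sim\mathcal{N}(0,I)$. By the injectivity of the Laplace transform, knowing $R_K(p,\cdot)$ almost everywhere is the same as knowing
\[
\operatorname{Prob}(p+\sigma Z\in K)=\frac{1}{2\pi\sigma^2}\int_0^\infty e^{-\rho^2/2\sigma^2}R_K(p,\rho)\,\rho\,d\rho\qquad\text{for all }\sigma>0.
\]
Restrepo, Marin and Solano \cite{RMS} used a relation of this kind to identify a class of trivariate Gaussian distributions from the law of their minimum. Their geometric step says that one circular transform determines a triangle enclosing the center, up to an orthogonal map. This suggests a much wider question: do finitely many centers determine an arbitrary convex body? The question is also natural in thermoacoustic tomography \cite{KK}, where each center is a detector. We answer it as follows.
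\begin{itemize}
\item If $K$ lies in a known bounded region, ten suitably placed centers distinguish it from every other convex body. No smoothness is assumed. The convex bodies in a disc are also determined by finitely many suitable centers on any larger concentric circle (Theorem \ref{th:main} and Corollary \ref{cor:ten}).
\item If the curvature has, in addition, a known positive lower bound, the least possible number of centers is exactly four (Theorem \ref{th:four} and Example \ref{ex:three}).
\item No finite set determines all convex bodies in the plane. In fact, a set does so exactly when it is not contained in the union of a finite set and a Coxeter system (Theorem \ref{th:plane}).
\end{itemize}
Here a \emph{Coxeter system} is a union of $N\geq1$ concurrent lines with consecutive angles $\pi/N$. Without the curvature assumption, the least number of centers for a disc lies between four and ten. We do not determine it.

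With lines in place of circles, our question is Hammer's X-ray problem, see \cite{G}. Gardner and McMullen \cite{GM} showed that parallel X-rays in four directions with transcendental cross ratio determine all convex bodies. Vol\v{c}i\v{c} \cite{V} proved the same for four point sources in general position, and Dulio and Peri \cite{DP} treated planes of constant curvature. For circles, the basic uniqueness theorem is due to Agranovsky and Quinto \cite{AQ}. It concerns arbitrary compactly supported continuous functions, and it always requires infinitely many centers. Our results show that convexity reduces this to a fixed finite number in a bounded region, but saves nothing in the whole plane. We know of no earlier result of either kind.

From \cite{GM} we take the idea of pairing the components of the symmetric difference of two bodies, and Theorem \ref{th:four} is an adaptation of their theorem. The new difficulty is that a circle may meet a convex body in many arcs, which destroys the pairing on the side far from the center. We therefore group the centers in small clusters and obtain a contradiction from the near side alone. The counterexamples exploit the same difficulty: they are built on the far side of a large body.

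Section \ref{sec:prelim} sets up the pairing. The uniqueness theorems are in Section \ref{sec:recover}, apart from the algebraic Lemma \ref{lem:alg}, which is proved in Section \ref{sec:alg}. Section \ref{sec:plane} treats the whole plane.

\section{Preliminaries}\label{sec:prelim}

\subsection{Heights and simple cuts}

A \emph{height} at $p$ is a function $\ell(x)=c|x-p|^2+c'$ with $c>0$. If $K\sim_pL$, then $\ell$ maps the area measures of $K$ and $L$ to the same measure on the line. So $K$ and $L$ have equal areas, and $\ell(K)=\ell(L)$. If this holds at three noncollinear centers, then subtracting the integrals of $|x-p|^2$ shows that $K$ and $L$ have the same centroid.

\begin{definition}
A circle $C$ with center $p\notin K$ \emph{cuts $K$ simply} if, for any two points of $C\cap K$, the shorter open arc between them lies in $\inte K$. A convex body is \emph{$r$-convex} if it is an intersection of closed discs of radius $r$.
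\end{definition}

If $C$ cuts $K$ simply, then $C\cap K$ is empty, a point, or a closed arc with relative interior $C\cap\inte K$. By Blaschke's rolling theorem, a convex body with $C^2$ boundary of curvature at least $1/r$ is $r$-convex.

\begin{lemma}\label{lem:simple}
The circle $C$ with center $p\notin K$ and radius $\rho$ cuts $K$ simply in each of these cases:
\begin{enumerate}
\item[(a)] $\rho^2<\max_{x\in K}|x-p|^2-(\diam K)^2$;
\item[(b)] $K$ is $r$-convex and $\rho>r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x\neq y$ be points of $C\cap K$. They are not antipodal, since $p\notin K$.

(a) Let $b$ be a point of $K$ farthest from $p$, and let $w$ be the intersection of the tangents to $C$ at $x$ and $y$. Write $b=w+s(w-x)+t(w-y)$. Then
\[
2t\langle x-y,x-p\rangle=2\langle b-x,x-p\rangle=|b-p|^2-\rho^2-|b-x|^2>0.
\]
Hence $t>0$, and likewise $s>0$. Thus $w=(b+sx+ty)/(1+s+t)\in K$. The open arc lies in the interior of the triangle $xyw$.

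(b) Each disc of radius $r$ containing $x$ and $y$ contains the lens bounded by the two shorter arcs of radius $r$ joining them. The open arc of $C$ lies in the interior of this lens.
\end{proof}

\subsection{Lunes and their partners}

Let $K\neq L$ be convex bodies of equal area, and put
\[
M:=K\cap L,\qquad U^+:=(\inte K)\setminus L,\qquad U^-:=(\inte L)\setminus K,\qquad U:=U^+\cup U^-.
\]
The open sets $U^+$ and $U^-$ are nonempty. We call the connected components of $U$ \emph{lunes}.

Suppose that $M$ has an interior point, and let $u_K,u_L$ be the radial functions of the bodies about it. In polar coordinates, $U$ is the region strictly between the graphs of these two continuous functions. So the lunes correspond to the maximal open arcs of directions on which $u_K\neq u_L$. The part of $\partial M$ seen in those directions is the \emph{base} of the lune. It lies in the closure of the lune, and different lunes have disjoint bases.

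Let $\ell$ be a height at $p$ and let $H\leq\infty$. We call $(p,\ell,H)$ \emph{admissible} if $K\sim_pL$, the set $K\cup L$ lies strictly on one side of some line through $p$, and every circle $\{\ell=s\}$ with $s<H$ cuts both bodies simply. For a lune $A$, the set $\ell(A)$ is then an open interval. We put $J(A):=\ell(A)\cap(-\infty,H)$.

\begin{lemma}\label{lem:partner}
Let $(p,\ell,H)$ be admissible and let $A$ be a lune with $J(A)\neq\emptyset$. Then $J(A)$ is a component of $\ell(U)\cap(-\infty,H)$. There is exactly one other lune $A'$ such that $J(A')$ meets $J(A)$. It satisfies $J(A')=J(A)$, and each circle $\{\ell=s\}$ with $s\in J(A)$ meets $A$ and $A'$ in open arcs of the same length.
\end{lemma}

\begin{proof}
A circle $C=\{\ell=s\}$ with $s<H$ meets $\partial K\cup\partial L$ in at most four points. Both transforms are therefore continuous at its radius, so they agree there. Thus $C\cap K$ and $C\cap L$ are arcs of the same length in a common half circle. It follows that $C\cap U^+$ and $C\cap U^-$ are both empty or are open arcs of the same length.

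Each of these arcs is connected, so it lies in a single lune. Hence the lunes in $U^+$ have pairwise disjoint intervals $J$, and the nonempty ones are the components of $\ell(U^+)\cap(-\infty,H)$. The same holds for $U^-$, and the two open sets of levels coincide.
\end{proof}

We call $A'$ the \emph{partner} of $A$ at $p$. If $\sup_A\ell<H$, then $\ell(A')=\ell(A)$, and the two lunes have the same area and the same mean value of $\ell$. The next lemma says that pairs of partners are nested along $\partial M$.

\begin{lemma}\label{lem:nest}
Let $(p,\ell,H)$ be admissible and let $A,A'$ be partners with $\sup_A\ell<\min(H,\max_K\ell)$. Then $\inte M\neq\emptyset$. There are $s\in\ell(A)$ and two points, one in the base of each partner, that divide $\partial M$ into an open arc where $\ell<s$ and an open arc where $\ell>s$. For any other lune $B$, the interval $\ell(B)$ lies below or above $\ell(A)$, and the base of $B$ lies in the first or the second arc accordingly.
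\end{lemma}

\begin{proof}
The circle at level $\sup_A\ell$ meets $\inte K$ and misses $U$. It therefore meets $K$ and $L$ in the same arc, and it meets $\inte M$. So some slightly lower circle $C=\{\ell=s\}$, with $s\in\ell(A)$, also meets $\inte M$.

The arcs $C\cap K$ and $C\cap L$ overlap, are different, and have equal length. Hence $C\cap\partial M$ consists of one point of $\partial L\cap\inte K$ and one point of $\partial K\cap\inte L$. These are endpoints of $C\cap U^+$ and $C\cap U^-$, and so they lie in the bases of the two partners. On each remaining arc of $\partial M$ the sign of $\ell-s$ is constant. Both signs occur, because $\ell$ has no local extremum in $\inte M$. Finally, $\ell(B)$ is disjoint from the open interval $\ell(A)$ by Lemma \ref{lem:partner}, and the base of $B$ lies in $\overline B$.
\end{proof}

\begin{lemma}\label{lem:different}
Let $(p,\ell,H)$ and $(q,\ell',H)$ be admissible, with $p\neq q$ and with $K\cup L$ strictly on one side of the line $pq$. Assume that $H=\infty$ or that $|\ell-\ell'|\leq1$ on $K\cup L$. If a lune $A$ meets $\{\ell'<H-1\}$, then its partners at $p$ and at $q$ are different.
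\end{lemma}

\begin{proof}
Suppose that both partners equal $A'$. Choose a finite $s\leq H-1$ such that $A$ meets $\{\ell'<s\}$, and put $\varphi:=\max(s-\ell',0)$. The pairing at $q$ gives $\int_A\varphi=\int_{A'}\varphi>0$. Only points with $\ell<H$ contribute to these integrals.

Use polar coordinates about $p$, with the angle $\theta\in(0,\pi)$ measured from the ray $pq$. On each half circle, $\ell'$ is strictly increasing in $\theta$. At each level of $\ell$ in $J(A)$, the lunes $A$ and $A'$ occupy disjoint arcs of equal length. Since the lunes are open, the order of these arcs is locally constant in the level, hence constant. The rotation taking the first arc to the second never increases $\varphi$, and it decreases $\varphi$ wherever $\varphi>0$. So the two integrals differ, a contradiction.
\end{proof}

\section{How to recover $K$ from finitely many centers?}\label{sec:recover}

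\subsection{Clusters of centers}

\begin{definition}
A \emph{cluster} is a set of five points $q+s_iv$ on a line, or of seven points
\[
q+r\left(\frac{1-s_i^2}{1+s_i^2},\frac{2s_i}{1+s_i^2}\right)
\]
on a circle, whose real parameters $s_i$ are algebraically independent over $\mathbb{Q}$. Here $q$, $v\neq0$ and $r>0$ are arbitrary.
\end{definition}

Almost every choice of parameters gives a cluster, so every segment and every circular arc contains one. We will reduce uniqueness to the following statement.

\begin{lemma}\label{lem:alg}
There is an absolute positive integer $n$ with the following property. Let $\{p_1,\dots,p_N\}$ be a cluster, let $k_1,\dots,k_N$ be distinct odd integers, and put $\kappa:=\max k_i-\min k_i$. Then there are no affine functions $F_j:\mathbb{R}^2\to\mathbb{R}$, indexed by the integers $j$ with $|j-k_1/2|\leq n\kappa$, such that for every $i$ the value $F_j(p_i)$ is a strictly increasing function of $|j-k_i/2|$.
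\end{lemma}

Its proof uses no geometry and is given in Section \ref{sec:alg}. In the next subsection we fix the absolute constant $H:=4n+18$.

\subsection{The main Theorem}

\begin{theorem}\label{th:main}
Let $\Omega\subset\mathbb{R}^2$ be compact and convex. Suppose that for every unit vector $e$ the set $S$ contains a cluster $\mathcal{C}$ such that
\begin{enumerate}
\item[(a)] no line through two points of $\mathcal{C}$ meets $\Omega$;
\item[(b)] the distance from $\mathcal{C}$ to the strip $\Omega+e^\perp$ is at least $H\diam\mathcal{C}$.
\end{enumerate}
Then $S$ determines the convex bodies contained in $\Omega$.
\end{theorem}

\begin{proof}
Suppose that $K,L\subset\Omega$ are distinct and $K\sim_SL$.

\emph{Step 1: choosing the cluster.} Intersect both bodies with the convex hull of $\overline U$. This does not change $U^+$ or $U^-$, so it preserves $K\sim_SL$. The diameter $D$ of $K\cup L$ is now attained by two points $a,b\in\overline U$. Put $e:=(b-a)/D$, and let $\{p_1,\dots,p_N\}$ be the corresponding cluster, of diameter $\delta$. By (b) it lies on one side of the strip. After exchanging $a$ and $b$ if necessary, $\langle a-p_i,e\rangle\geq H\delta$ for all $i$. Define the heights
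\[
\ell_i(x):=\frac{|x-p_i|^2-|a-p_i|^2}{2\delta D}.
\]
Since $\ell_i(x)-\ell_{i'}(x)=\langle x-a,p_{i'}-p_i\rangle/(\delta D)$, we have
\begin{equation}\label{eq:close}
|\ell_i-\ell_{i'}|\leq1\quad\text{on }K\cup L.
\end{equation}
A circle $\{\ell_i=s\}$ with $s<H$ has squared radius less than
\[
|a-p_i|^2+2D\langle a-p_i,e\rangle=|b-p_i|^2-D^2.
\]
As $\ell_i(K)=\ell_i(L)$, Lemma \ref{lem:simple}(a) applies to both bodies. Thus every $(p_i,\ell_i,H)$ is admissible, and by (a) Lemma \ref{lem:different} applies to any two of the centers. Notice also that $\ell_i(K)$ contains $\ell_i(a)=0$ and $\ell_i(b)>H$.

\emph{Step 2: lunes on the near side are short.} We claim that for no lune $A$ does $\ell_1(A)$ contain an interval $[s-2,s+2]$ with $s<H-3$. Otherwise $\ell_2(A)\supset[s-1,s+1]$ by \eqref{eq:close}. The partner of $A$ at $p_1$ has a point where $\ell_1=s$, and there $\ell_2\in[s-1,s+1]$. So it is also the partner of $A$ at $p_2$, contrary to Lemma \ref{lem:different}.

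Put $h(A):=\sup_A\ell_1$. Since $a\in\overline U$, some lune $A_*$ meets $\{\ell_1<1\}$, and the claim gives $h(A_*)\leq5$. By the claim and Lemma \ref{lem:partner}, some level of $\ell_1$ in $[H-8,H-4]$ misses $U$. That level meets $\inte K$, so it meets $\inte M$. Hence a point $z\in\partial M$ that maximizes $\ell_1$ over $M$ satisfies $\ell_i(z)>H-9$ for all $i$.

\emph{Step 3: each center acts as a reflection.} Consider the lunes that have the same area as $A_*$ and satisfy $h<H-10$. There are finitely many, and their bases avoid $z$. Label them $A_j$, with consecutive integers $j$, in the order of their bases along $\partial M\setminus\{z\}$.

Call $A_j$ \emph{$i$-low} if $\sup_{A_j}\ell_i<H-11$. Its partner at $p_i$ then has the same area and the same $\ell_i$-image, so by \eqref{eq:close} it is also labelled and $i$-low. Apply Lemma \ref{lem:nest} to such a pair. The point $z$ lies in the upper arc. Therefore the labelled lunes with indices strictly between those of the pair are exactly the labelled lunes with lower $\ell_i$-image.

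Thus the lowest pair has adjacent indices, the next pair flanks it, and so on. In other words, there is an odd integer $k_i$ such that the $i$-low indices form an interval symmetric about $k_i/2$, the partner of $A_j$ at $p_i$ is $A_{k_i-j}$, and the intervals $\ell_i(A_j)$ move strictly upward as $|j-k_i/2|$ increases. The lune $A_*$ is $i$-low for every $i$, so the $k_i$ are distinct by Lemma \ref{lem:different}.

\emph{Step 4: the reflections hold on a long range.} If $h(A_j)<H-12$, then \eqref{eq:close} shows, for every $i$, that $A_j$ is $i$-low and $h(A_{k_i-j})\leq h(A_j)+2$. Let $\kappa:=\max k_i-\min k_i$. The two extreme reflections compose to $j\mapsto j+\kappa$ in one order and to $j\mapsto j-\kappa$ in the other. Starting from the index $j_*$ of $A_*$, we find that both indices $j_*\pm n\kappa$ occur and have
\[
h\leq5+4n<H-12.
\]
One of them is at distance at least $n\kappa$ from $k_1/2$. By the monotonicity in Step 3, every $j$ with $|j-k_1/2|\leq n\kappa$ occurs and has $h(A_j)<H-12$. All these lunes are $i$-low for every $i$.

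For these $j$, let $F_j(p)$ be the mean of $(|x-p|^2-|a-p|^2)/(2\delta D)$ over $x\in A_j$. This is an affine function of $p$, and $F_j(p_i)$ is the mean of $\ell_i$ over $A_j$. By Step 3, $F_j(p_i)$ is a strictly increasing function of $|j-k_i/2|$. This contradicts Lemma \ref{lem:alg}.
\end{proof}

Every bounded region is mapped into the unit disc by a similarity, so it is enough to state the consequences for that disc.

\begin{corollary}\label{cor:ten}
\begin{enumerate}
\item[(a)] There is a set $S$ of ten points such that, if $K$ is a convex body in the closed unit disc and $L$ is any convex body with $K\sim_SL$, then $K=L$.
\item[(b)] If $m$ is a positive integer and $r\cos(\pi/2m)>1$, then the convex bodies in the closed unit disc are determined by some set of $7m$ points on the circle $|x|=r$. Thus finitely many points suffice for every $r>1$, and fourteen suffice for $r>\sqrt2$.
\end{enumerate}
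\end{corollary}

\begin{proof}
(a) For $i=1,2$, take a cluster on the line $x_i=10$ within distance $\delta$ of $10e_i$. Each unit vector $e$ has $|\langle10e_i,e\rangle|>7$ for some $i$. So for small $\delta$, Theorem \ref{th:main} applies to the disc of radius $2$. It remains to see that $L$ lies in this disc.

The ranges of the distances to the centers agree for $K$ and $L$. Hence $\bigl||x-10e_i|-10\bigr|\leq1+2\delta$ for $x\in L$ and $i=1,2$. On the other hand, if $|x|=2$, then $|x_i|\geq\sqrt2$ for some $i$, and $0\leq|x-10e_i|-(10-x_i)\leq1/4$. Since $\sqrt2-1/4>1$, the body $L$ misses the circle $|x|=2$ when $\delta$ is small. It contains the centroid of $K$, so it lies inside that circle.

(b) Take small clusters on the circle near the points with polar angles $\pi j/m$, $0\leq j<m$. For each unit vector $e$, one of these points $q$ has $|\langle q,e\rangle|\geq r\cos(\pi/2m)>1$. Lines through two points of a cluster are close to tangents of the circle, so they miss the unit disc. Theorem \ref{th:main} applies.
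\end{proof}

\subsection{The exact number for curved bodies}

For $r$-convex bodies and distant centers, the pairing holds all the way around $\partial M$. No clusters are then needed.

\begin{theorem}\label{th:four}
Let $r>0$. Any four points on the line $x_2=0$ with transcendental cross ratio determine the $r$-convex bodies contained in the half-plane $x_2>r$.
\end{theorem}

\begin{proof}
Suppose that two such bodies $K\neq L$ have the same transforms at the four points $p_i$. By Lemma \ref{lem:simple}(b), each $(p_i,|x-p_i|^2,\infty)$ is admissible. Let $m$ be the number of lunes of largest area. These lunes are paired at every center, so $m$ is even, and $m\geq4$ by Lemma \ref{lem:different}.

At each center, Lemma \ref{lem:nest} applies to all of these pairs except possibly the highest. In particular $\inte M\neq\emptyset$, and we label the lunes $A_j$, $j\in\mathbb{Z}/m\mathbb{Z}$, in the cyclic order of their bases. The lowest pair at $p_i$ is adjacent, each further pair flanks the preceding ones, and the highest pair occupies the last two places. Let $F_j(p)$ be the mean of $|x|^2-2\langle x,p\rangle$ over $A_j$. We obtain odd integers $k_i$ such that the partner of $A_j$ at $p_i$ is $A_{k_i-j}$, and $F_j(p_i)$ is a strictly increasing function of the cyclic distance from $j$ to $k_i/2$. By Lemma \ref{lem:different}, the $k_i$ are distinct modulo $m$.

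Put $t:=e^{2\pi\sqrt{-1}/m}$, $\alpha:=\sum_jt^{-j}F_j$ and $\beta:=\sum_jt^jF_j$. These are complex affine functions, and $\beta(p_i)=t^{k_i}\alpha(p_i)$. Moreover,
\[
t^{k_i/2}\alpha(p_i)=\sum_j\cos\frac{2\pi(j-k_i/2)}{m}\,F_j(p_i)<0
\]
by Chebyshev's sum inequality, since the cosines sum to zero and are ordered oppositely to the $F_j(p_i)$. So $\beta/\alpha$ is a fractional linear function on the line, taking the four distinct values $t^{k_i}$ at the $p_i$. The cross ratio of the $p_i$ is therefore that of four roots of unity, which is algebraic. This is a contradiction.
\end{proof}

Three centers are never enough, even for small and nearly circular bodies.

\begin{example}\label{ex:three}
Let $p_1,p_2,p_3\in\mathbb{C}=\mathbb{R}^2$ be distinct, and put $\theta_i(c):=\arg(c-p_i)$. The map $c\mapsto(\theta_2-\theta_1,\theta_3-\theta_1)$ is singular only when the three numbers $1/(c-p_i)$ are collinear, that is, when $c$ lies on the circle or line through the $p_i$. So every open set contains a point $c$ where both differences lie in $(\pi/N)\mathbb{Z}$ for some $N$. The bodies with radial functions
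\[
\varepsilon\bigl(1\pm\varepsilon\sin N(\theta-\theta_1)\bigr)
\]
about $c$ are exchanged by the reflection in each line $cp_i$. They therefore have the same transform at each $p_i$. Given $r>0$, they are $r$-convex for all small $\varepsilon$.
\end{example}

The same bodies show that equally spaced centers on a circle never determine the convex bodies near its center, however many are used.

\section{Sequences with several reflection symmetries}\label{sec:alg}

Each condition in Lemma \ref{lem:alg} gives a reflection symmetry of one linear function of the sequence $(F_j)$. Together they force the sequence to satisfy several linear recurrences. As in the periodicity theorem of Fine and Wilf \cite{FW}, on a long enough range it also satisfies their greatest common divisor. The following lemma limits the roots of that divisor.

\begin{lemma}\label{lem:generic}
Let $\{p_1,\dots,p_N\}$ be a cluster, let $t\in\mathbb{C}$, and let $\tau_1,\dots,\tau_N$ be distinct elements of $\mathbb{Q}(t)$. If complex affine functions $\alpha,\beta$ satisfy $\beta(p_i)=\tau_i\alpha(p_i)$ for all $i$, then both vanish on the cluster.
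\end{lemma}

\begin{proof}
Restrict $\alpha$ and $\beta$ to the line or circle, and in the second case multiply by $1+s^2$. They become polynomials in $s$ of degree at most $e$, where $e\in\{1,2\}$ and $N=2e+3$. Suppose they are not both zero, and scale them so that one coefficient is $1$. The other coefficients and $t$ generate a field of transcendence degree at most $2e+2$. Some $s_i$ is transcendental over this field, which forces $\beta=\tau_i\alpha$ identically. The remaining equations give $2e+2$ zeros of $\alpha$. So $\alpha=\beta=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:alg}]
Suppose that the $F_j$ exist. After translating the index, $k_1=1$ and $|k_i|\leq2\kappa$. Let $\mathcal{A}$ be the space of restrictions of complex affine functions to the cluster, and let $d\leq3$ be its dimension. We regard $F$ as a sequence in $\mathcal{A}$, extended by zero to all of $\mathbb{Z}$. Let $T$ be the shift, $(TF)_j=F_{j+1}$.

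We say that an identity holds \emph{in the window} if it holds for $|j|\leq(n-C)\kappa$. Here $C$ is an absolute constant, independent of $n$, which will be increased finitely many times. Applying a Laurent polynomial in $T$ whose exponents are bounded by an absolute multiple of $\kappa$ preserves such identities.

Put $G_j:=F_{-j}$. The symmetries $F_j(p_i)=F_{k_i-j}(p_i)$ say that
\[
(T^{k_i}F)_j(p_i)-G_j(p_i)=0\quad\text{in the window},\qquad i=1,\dots,N.
\]
In a basis of $\mathcal{A}$, this is a system $\mathbf{M}(T)(F,G)=0$ with an $N\times2d$ matrix of Laurent polynomials. By Lemma \ref{lem:generic},
\begin{equation}\label{eq:rank}
\mathbf{M}(t)\text{ has rank }2d\text{ whenever }t\neq0\text{ and the numbers }t^{k_i}\text{ are distinct.}
\end{equation}
In particular, some $2d\times2d$ minor is nonzero. Multiply all these minors by $T^{6\kappa}$, obtaining polynomials $\Delta_\nu$ of degree at most $12\kappa$. By the Laplace expansion along the first $d$ columns, each has at most $\binom{2d}{d}\leq20$ terms. Applying adjugate matrices to the system gives $\Delta_\nu(T)F=0$ in the window.

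The greatest common divisor of the $\Delta_\nu$ can be written as $\sum u_\nu\Delta_\nu$ with $\deg u_\nu\leq12\kappa$. Indeed, fix $\Delta_0\neq0$ and, in any B\'ezout identity, reduce the $u_\nu$ with $\nu\neq0$ modulo $\Delta_0$. Comparing degrees then bounds the resulting $u_0$. Let $g$ be this divisor with all factors $T$ removed. We conclude that $g(T)F=0$ in the window.

By \eqref{eq:rank}, each root $t$ of $g$ satisfies $t^{k_i}=t^{k_{i'}}$ for some $i\neq i'$. Its multiplicity is less than $20$, since by the Vandermonde determinant a nonzero polynomial with at most $20$ terms has no nonzero root of multiplicity $20$ or more. Hence $g$ divides
\[
\prod_{i<i'}\bigl(T^{|k_i-k_{i'}|}-1\bigr)^{20}=(T-1)^{20\binom N2}\prod_{i<i'}\bigl(1+T+\dots+T^{|k_i-k_{i'}|-1}\bigr)^{20}.
\]
The last product is palindromic, of even degree at most $420\kappa$. Dividing it by a power of $T$ gives a Laurent polynomial $B$ with $B(T^{-1})=B(T)$, nonnegative coefficients, and exponents in $[-210\kappa,210\kappa]$. The sequence $\widetilde F:=B(T)F$ satisfies, in the window,
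\[
(T-1)^{420}\widetilde F=0\qquad\text{and}\qquad\widetilde F_j(p_i)=\widetilde F_{k_i-j}(p_i).
\]
The second identity uses the symmetry of $B$.

The constant $C$ is now fixed, and we take an integer $n\geq C+500$. By the first identity, $\widetilde F_j$ agrees in the window with a polynomial $P(j)$ of degree less than $420$ with coefficients in $\mathcal{A}$. The second identity then holds for $P$ at more than $420$ integers, so it holds identically. Also $P$ is not constant: $F_j(p_1)$ increases strictly for $1\leq j\leq n\kappa$, so $\widetilde F_j(p_1)<\widetilde F_{j+1}(p_1)$ at $j=211\kappa$.

Write $P(j)=\alpha j^m+\beta j^{m-1}+\cdots$, with $m\geq1$ and $0\neq\alpha\in\mathcal{A}$. The symmetry at a point where $\alpha(p_i)\neq0$ shows that $m$ is even. Comparing coefficients of $j^{m-1}$ in the symmetries now gives
\[
\beta(p_i)=-\frac m2\,k_i\,\alpha(p_i),\qquad i=1,\dots,N.
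\]
The numbers $-mk_i/2$ are distinct and rational. By Lemma \ref{lem:generic}, $\alpha=0$ in $\mathcal{A}$, a contradiction.
\end{proof}

\section{Convex bodies in the whole plane}\label{sec:plane}

\begin{theorem}\label{th:plane}
A set $S\subset\mathbb{R}^2$ determines the class of all convex bodies if and only if it is not contained in the union of a Coxeter system and a finite set. Moreover, given a Coxeter system $\Sigma$, a finite set $F$ and an integer $\nu\geq2$, there are distinct convex bodies $K\sim_{\Sigma\cup F}L$ that contain $F$ in their interiors and have $C^\nu$ boundaries of positive curvature.
\end{theorem}

The ``if'' part follows from the theorem of Agranovsky and Quinto \cite{AQ}: if $S$ is not contained in such a union, then a compactly supported continuous function whose integrals over all circles centered on $S$ vanish is zero. Indeed, if $K\sim_SL$, then $I_K-I_L$ is orthogonal to every continuous function that is radial about a point of $S$. Convolution with a radial mollifier preserves this property. So all these convolutions vanish, and $K=L$.

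It remains to construct the bodies in the second statement. Put the common point of the lines of $\Sigma$ at the origin, and let $G$ be the finite group generated by the reflections in them. The components of $\mathbb{R}^2\setminus\Sigma$ are called \emph{chambers}. Our bodies will enclose the origin, so we may delete it from $F$. After enlarging $F$, we may assume that $F=\{p_1,\dots,p_m\}$ is $G$-invariant and $m\geq2$.

We will assign two boundary arcs to each center and move them to correct the transform at that center. This creates errors at the other centers. The arcs are chosen so that the errors are stretched, which makes their high derivatives small.

\subsection{Choosing the arcs}

\begin{lemma}\label{lem:arcs}
There is a $G$-invariant convex body $K_0$ with smooth boundary of positive curvature and with $F\cup\{0\}\subset\inte K_0$, together with heights $\ell_i$ at $p_i$, numbers $c_i>3$, and pairwise disjoint compact arcs $\Gamma_i^\pm\subset\partial K_0$ lying in one chamber, such that
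\begin{enumerate}
\item[(i)] along $\Gamma_i^\pm$ we have $0<|d\ell_i|<|d\ell_j|$ for all $j\neq i$;
\item[(ii)] $\ell_j(\Gamma_i^\pm)\subset(-c_j,c_j)$ for all $j\neq i$;
\item[(iii)] $[-3,c_i]\subset\inte\ell_i(\Gamma_i^+)$ and $[-c_i,3]\subset\inte\ell_i(\Gamma_i^-)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rotate the coordinates so that the $x_2$-axis is not a line of $\Sigma$ and the numbers $a_j:=2\langle p_j,e_1\rangle$ are distinct and nonzero. We first build a model in a $(\xi,\eta)$-plane, with the linear forms $\lambda_j:=\eta-a_j\xi$ in place of the heights.

Fix $c>\max|a_j|$ and a large number $B$. Put $P_i:=(c-a_i,\,B-a_i^2/2)$ and $b_j:=B-ca_j+a_j^2/2$. Then
\[
\lambda_j(P_i)=b_j-\tfrac12(a_i-a_j)^2.
\]
Let $\Gamma_i^+$ be the segment that starts at $P_i$, has direction $-(\varepsilon a_i,1)$ and ends on the line $\eta=-B/2$. Let $\Gamma_i^-:=-\Gamma_i^+$ and $c_j:=b_j-\frac14\min_{i\neq i'}(a_i-a_{i'})^2$. For $\varepsilon=0$ we have $\lambda_j(\Gamma_i^+)=[-B/2+O(1),\lambda_j(P_i)]$ and $c_j=B+O(1)$. So (ii) and (iii) hold when $B$ is large. We fix such a $B$, and they persist for small $\varepsilon>0$.

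For small $\varepsilon>0$ the segments are not vertical. Their projections on the $\xi$-axis are disjoint, being close to the distinct points $\pm(c-a_i)$. Put $\gamma_j:=e^{\varepsilon a_j^2/2}$. Along $\Gamma_i^\pm$,
\[
\log\frac{d(\gamma_j\lambda_j)}{d(\gamma_i\lambda_i)}=\log\frac{\gamma_j(1-\varepsilon a_ia_j)}{\gamma_i(1-\varepsilon a_i^2)}=\frac\varepsilon2(a_i-a_j)^2+O(\varepsilon^2).
\]
Hence, for a small fixed $\varepsilon>0$, conditions (i)--(iii) hold for the forms $\gamma_j\lambda_j$ and the numbers $\gamma_jc_j$. Choose a smooth compactly supported function $f$ whose graph contains all the segments. Dilating the whole model, including the numbers $\gamma_jc_j$, by a large factor preserves (i)--(iii) and makes $f''<2$.

We transfer the model to a neighborhood of $\Lambda e_2$, for large $\Lambda$, by the map
\[
\Theta(\xi,\eta):=\bigl(\xi,\sqrt{\Lambda^2+\eta-\xi^2}\bigr).
\]
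Put $\ell_j(x):=\gamma_j(|x-p_j|^2-|\Lambda e_2-p_j|^2)$. Then
\[
\ell_j\circ\Theta=\gamma_j\lambda_j-2\gamma_j\langle p_j,e_2\rangle\bigl(\sqrt{\Lambda^2+\eta-\xi^2}-\Lambda\bigr).
\]
As $\Lambda\to\infty$, this tends to $\gamma_j\lambda_j$ in $C^1$ on compact sets. So the images of the segments satisfy (i)--(iii) for large $\Lambda$.

These images lie on the curve $|x|^2-f(x_1)=\Lambda^2$, $x_2>0$. It has positive curvature, since $|x|^2-f(x_1)$ has positive definite Hessian. It differs from the circle $|x|=\Lambda$ only on an arc of bounded size near $\Lambda e_2$, which lies in one chamber for large $\Lambda$. Insert this arc and its images under $G$ into the circle. The resulting curve bounds the required body $K_0$.
\end{proof}

\subsection{Moving an arc}

Let $\Gamma$ be one of the arcs $\Gamma_i^\pm$. By (i), the circles about each $p_j$ cross $\Gamma$ transversally. So each center gives smooth coordinates $(s,\omega)$ near $\Gamma$: we take $s=\ell_j$, and $\omega$ is the angle at $p_j$, measured along the circle from $\partial K_0$ and positive outside $K_0$.

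Let $z$ be a $C^1$-small function with compact support in $\inte\ell_i(\Gamma)$. In the coordinates of $p_i$, replace the region $\omega\leq0$ by $\omega\leq z(s)$. Regarded as a function of the level $s$, the circular transform at $p_i$ increases by exactly $z(s)$. In the coordinates of another center $p_j$, the same region has the form $\omega\leq\widetilde z(s)$ with $\widetilde z$ supported in $\ell_j(\Gamma)$, and the transform at $p_j$ increases by $\widetilde z$. The map $z\mapsto\widetilde z$ is continuous from $C^1$ to $C^0$.

The following estimate is of the type used for transfer operators of expanding maps \cite{R}. We write $W^{k,2}$ for the usual Sobolev space on the line.

\begin{lemma}\label{lem:stretch}
There are $C_0$ and $\mu>1$ with the following property. For every $k\geq3$ there is $C_k$ such that, if $j\neq i$ and $z\in W^{k,2}$ is as above and small enough in $C^{k-1}$, then $\widetilde z\in W^{k,2}$ and
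\[
\|\widetilde z^{(k)}\|_2\leq C_0\,\mu^{-k}\|z^{(k)}\|_2+C_k\|z\|_{C^{k-1}}.
\]
\end{lemma}

\begin{proof}
Let $(X,Y)$ be the change from the coordinates of $p_i$ to those of $p_j$. Then $Y(s,0)=0$, and $|X_s(s,0)|>1$ by (i). For $C^1$-small $z$, the derivative $Q:=X_s+X_\omega z'$ of $X(s,z(s))$ satisfies $|Q|\geq\mu$ for some fixed $\mu>1$. Differentiating $\widetilde z(X(s,z(s)))=Y(s,z(s))$ gives $\widetilde z'\circ X=(Y_s+Y_\omega z')/Q$. By induction, for $k\geq2$ and almost every $s$,
\[
\widetilde z^{(k)}\circ X=\frac{X_sY_\omega-X_\omega Y_s}{Q^{k+1}}\,z^{(k)}+E_k\bigl(s,z,\dots,z^{(k-1)}\bigr)
\]
with $E_k$ smooth. Since $z=0$ gives $\widetilde z=0$, we have $E_k(s,0,\dots,0)=0$. So the last term is bounded by a constant times $\|z\|_{C^{k-1}}$. Now take $L^2$ norms. The change of variable contributes a factor $|Q|^{1/2}$, and the Jacobian in the numerator is bounded independently of $k$.
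\end{proof}

\subsection{Solving the equations}

We find the bodies with the Borsuk--Ulam theorem. For an earlier use of that theorem in constructing convex bodies with prescribed section data, see \cite{NRZ}.
\medskip

\begin{proof}[End of the proof of Theorem \ref{th:plane}]
Choose $C_0$ and $\mu$ that work in Lemma \ref{lem:stretch} for all arcs and centers. Fix $k\geq\nu+1$ with $2m^2C_0\mu^{-k}\leq1/2$. Let $\mathcal{H}$ be the Hilbert space of tuples $w=(w_1,\dots,w_m)$, where $w_i\in W^{k,2}$ is supported in $[-c_i,c_i]$, with norm given by $\|w\|^2:=\sum_i\|w_i^{(k)}\|_2^2$. Its embedding in $C^{k-1}$ is compact.

Take smooth functions $\chi_\pm\geq0$ with $\chi_++\chi_-=1$, such that $\chi_+=0$ on $(-\infty,-1]$ and $\chi_-=0$ on $[1,\infty)$. Take also a smooth $\psi\neq0$ supported in $[-3,-2]$. For $(w,t)\in\mathcal{H}\times\mathbb{R}$, move each arc $\Gamma_i^\pm$ by the function $z_i^\pm:=\chi_\pm w_i$, with the one exception
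\[
z_1^+:=\chi_+w_1+t\psi.
\]
By (iii), the supports lie where required. The linear map $(w,t)\mapsto(z_i^\pm)$ is injective. On a small closed ball $\|w\|^2+t^2\leq\epsilon^2$, the changes take place in disjoint neighborhoods of the arcs inside the chamber. They produce a convex body $K(w,t)$ that encloses $F\cup\{0\}$ and has $C^{k-1}$ boundary of positive curvature.

Let $\Psi_j(w,t)$ be the resulting change of the transform at $p_j$, as a function of the level of $\ell_j$. The arcs $\Gamma_j^\pm$ contribute $w_j$, plus $t\psi$ if $j=1$. Every other arc contributes a function $\widetilde z$, supported in $[-c_j,c_j]$ by (ii). Thus $\Psi=(\Psi_1,\dots,\Psi_m)$ takes values in $\mathcal{H}$. Lemma \ref{lem:stretch}, the Leibniz rule and the choice of $k$ give
\begin{equation}\label{eq:estimate}
\|\Psi(w,t)-w\|\leq\tfrac12\|w\|+C\bigl(\|w\|_{C^{k-1}}+|t|\bigr).
\end{equation}
The map $\Psi$ is weakly sequentially continuous on the ball. Indeed, a weakly convergent sequence converges in $C^{k-1}$, so its images converge uniformly, and they are bounded in $\mathcal{H}$ by \eqref{eq:estimate}.

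Let $V_1\subset V_2\subset\cdots$ be finite-dimensional subspaces with dense union in $\mathcal{H}$, and let $\Pi_l$ be the orthogonal projection onto $V_l$. The map
\[
(w,t)\longmapsto\Pi_l\bigl(\Psi(w,t)-\Psi(-w,-t)\bigr)
\]
is odd and continuous from the sphere of radius $\epsilon$ in $V_l\times\mathbb{R}$ to $V_l$. By the Borsuk--Ulam theorem it has a zero $(w^l,t^l)$. Since $\Pi_lw^l=w^l$, inequality \eqref{eq:estimate} at $\pm(w^l,t^l)$ gives
\[
2\|w^l\|\leq\|w^l\|+2C\bigl(\|w^l\|_{C^{k-1}}+|t^l|\bigr).
\]
Therefore
\[
\epsilon\leq\|w^l\|+|t^l|\leq(2C+1)\bigl(\|w^l\|_{C^{k-1}}+|t^l|\bigr).
\]
Pass to a weakly convergent subsequence, with limit $(w,t)$. By the compact embedding and the last inequality, $(w,t)\neq0$. By weak continuity, $\Psi(w,t)-\Psi(-w,-t)$ is orthogonal to every $V_l$, so it vanishes. Thus $K_+:=K(w,t)$ and $K_-:=K(-w,-t)$ are distinct, and $K_+\sim_FK_-$.

Both bodies agree with $K_0$ outside a compact subset of one chamber $\mathcal{W}$. For $g\in G$, let $K$ agree in $g\overline{\mathcal{W}}$ with $gK_+$ if $\det g=1$, and with $gK_-$ if $\det g=-1$. Define $L$ by the opposite rule. These are distinct convex bodies with the required regularity, and both enclose $F\cup\{0\}$. Every reflection in $G$ exchanges them, so $K\sim_\Sigma L$. Finally,
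\[
I_K-I_L=\sum_{g\in G}\det(g)\,(I_{K_+}-I_{K_-})\circ g^{-1}.
\]
Since $F$ is $G$-invariant, each summand has zero circular transform at every point of $F$. Hence $K\sim_FL$.
\end{proof}

\end{document}
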